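# How Much Storage Does a Power Network Need? Exact and Approximate Multi-stage Sizing under Stationary Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the least storage energy with which a transmission-constrained grid with ramp-limited generators can be operated causally and indefinitely, without curtailment, when each net-demand varies in a fixed interval. The benchmark is the best of all causal policies. On radial networks, and on zonal networks of any topology, we determine this capacity exactly in two settings: lossless storage that may be sited freely, and one possibly lossy plant at a given bus that balances generators scheduled a slot ahead. In both, the answer is the value of a convex program over two static dispatches, and virtual generator-storage pairs attain it. We then treat the one-plant setting on an arbitrary meshed DC network. Let $W$ be the ramp time of the slowest generator. A linear program over $W^{o(1)}$ static dispatches yields a safe policy whose storage is within $O((\log\log W)^2)$ of the minimum, with no relaxation of line, ramp or generation limits. Any larger ratio $\alpha$ needs only $O(W^{6/\log_2\alpha})$ dispatches, and under the Exponential Time Hypothesis this exponent is optimal up to a constant factor. In contrast, affine policies with unlimited memory can need $\Omega(W)$ times the minimum on a four-bus network.**

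## I. Introduction

When renewable output swings faster than generators can ramp, storage must cover the difference until they catch up. How much storage this takes depends on the network, because congestion decides which generators are able to respond. It also depends on information, because each dispatch must be fixed before later net-demand is known.

Zou, Lin, Aliprantis and Chen [1] studied this problem through the safe dispatch sets of [2]. Consider one bus and one generator with ramp limit $R$. Let the net-demand have a constant range of width $G$ and a rate limit $\Delta\ge R$. They showed that the capacity needed over a long horizon is $\frac{G^2}{2}(\frac1R-\frac1\Delta)$. For networks, they split the uncertainty among virtual generator-storage pairs (VGSPs). This gives a safe capacity, but no bound on its distance from the minimum.

Other work leaves the same gap. Affine policies [3], [4] are tractable on networks. They are optimal in certain one-dimensional problems [5], but the guarantees for general piecewise affine policies in [6] weaken as the number of uncertain quantities grows. Exact results for causal dispatch are known for special battery fleets [7] and for generator fleets during a ramp event [8], both without transmission limits. We therefore ask: can the true multi-stage storage requirement of a network be computed, or provably approximated, while every other physical limit is respected?

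We answer this question for time-invariant interval uncertainty, in the two settings defined in Section II.

- Section III considers freely sited lossless storage on a radial or zonal network. We find the exact minimum (Theorem 3). The formula also covers rate-limited net-demand, provided the sources swing faster than the generators that serve them.
- Section IV considers one shared plant, with generators scheduled a slot ahead. We again find the exact minimum on radial and zonal networks (Theorem 8). On meshed DC networks, we approximate it within $O((\log\log W)^2)$ in time polynomial in $W$ and the input length (Theorem 9). The key is a tree of dispatches that branches once per *time scale*, rather than once per time slot.
- Section V shows that meshed networks are inherently harder, even with one plant. Affine policies can lose a factor linear in $W$ (Theorem 12). Under the Exponential Time Hypothesis (ETH), the exponent in our trade-off between ratio and running time cannot be improved by more than a constant factor (Theorem 13).

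## II. System Model

Time is slotted, $t=1,2,\dots$, and $\mathcal B$ is the set of buses. For a vector indexed by buses or generators and a set $X\subseteq\mathcal B$, we write $p(X)$ for the sum of the entries located in $X$. We write $a^+=\max\{a,0\}$ and

$$e(x,R)=\sum_{k\ge1}(x-kR)^+ .$$

This function is convex and nondecreasing in $x$, and $e(\lambda x,\lambda R)=\lambda e(x,R)$ for $\lambda>0$. It equals $\frac{x^2}{2R}-\frac x2$ when $x/R$ is a nonnegative integer.

### A. Demand Side

The net-demand cannot be curtailed, and may be any sequence with

$$D_b^{\min}\le D_b(t)\le D_b^{\max},\tag{1}$$

$$|D_b(t+1)-D_b(t)|\le\Delta_b ,\tag{2}$$

where $\Delta_b>0$. Let $G_b=D_b^{\max}-D_b^{\min}$ and $G=\sum_bG_b>0$. If $\Delta_b\ge G_b$ for all $b$, then (2) is vacuous and we speak of *box uncertainty*.

### B. Supply Side

Generator $g$ satisfies $P_g^{\min}\le P_g(t)\le P_g^{\max}$ and has ramp limit $R_g>0$. With the norm $\|x\|=\max_g|x_g|/R_g$, the ramp constraints read $\|P(t+1)-P(t)\|\le1$. Let $y(p)=\sum_gp_g$ be the total output, and let

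$$W=\max\{4,\ \|P^{\max}-P^{\min}\|\}.$$

The level of a storage unit must stay between zero and its capacity. Delivering $\Phi>0$ in a slot lowers the level by $\Phi/\theta_{\rm disc}$. Absorbing $\Phi>0$ raises it by $\theta_{\rm char}\Phi$. Both efficiencies lie in $(0,1]$, and the unit is *lossless* if both equal 1. We size energy capacity only and impose no power rating.

### C. Balance & Transmission Constraints

The network is connected. In every slot, the vector $a$ of net bus injections must sum to zero and be routable within the line limits.

- In a *DC network*, each line carries its susceptance times the angle difference across it.
- In a *zonal network*, line flows may be chosen freely, subject to conservation. Let $\mathrm{cap}(X)$ be the total limit of the lines leaving $X$. By Gale's theorem [9], $a$ is routable if and only if $a(X)\le\mathrm{cap}(X)$ for all $X$.

On a radial network (a tree) the two models coincide, so all zonal results apply to radial DC networks. A dispatch $p$ within the generator limits *serves* a demand vector $D$ if the resulting injections are balanced and routable with all storage idle.

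### D. Objectives

**Definition 1** (Robustness). An algorithm chooses the initial state and then dispatches causally. It is *robust* if it meets all constraints at all times, for every admissible net-demand sequence.

**Definition 2** (Storage Requirements).

- *Distributed storage.* Lossless storage may be placed at any buses, and $P(t)$ may depend on $D(1{:}t)$, as in [1]. The infimum of the total capacity that admits a robust algorithm is $Q_{\rm dist}$.
- *Shared plant.* There is one unit, possibly lossy, at a given bus $b_0$, and the uncertainty is a box. The dispatch $P(t)$ may depend on $D(1{:}t-1)$, and the plant takes the imbalance of slot $t$. The infimum of the capacity that admits a robust algorithm is $Q_{\rm sh}$.

An infimum over the empty set is $+\infty$. Proposition 11 relates the two timing conventions.

## III. Distributed Storage on Radial and Zonal Networks

Consider the following program over two static dispatches:

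$$V=\min\Big\{\sum_g e(x_g,R_g):\ x=p^+-p^-\ge0,\ \ p^-\text{ serves }D^{\min},\ \ p^+\text{ serves }D^{\max}\Big\}.\tag{3}$$

Its objective is piecewise linear with explicit subgradients. It can therefore be solved in time polynomial in the input length, even when $W$ is exponentially large.

**Theorem 3.** *On every zonal network,*

$$V-\sum_b e(G_b,\Delta_b)\ \le\ Q_{\rm dist}\ \le\ V .$$

*In particular, $Q_{\rm dist}=V$ under box uncertainty. The lower bound is also exact if some optimal solution of (3) has*

$$x_g/R_g\ge G_b/\Delta_b\quad\text{for all } b \text{ and all } g \text{ with } x_g>0.\tag{4}$$

*In both exact cases, a finite minimum is attained by VGSPs whose storage is located at the uncertain buses.*

### A. Necessary Conditions

As in [1, Lemma 4], we let the net-demand rest at its minimum and then rise at full speed. On a network, the region that is short of power changes during the rise. We need these regions to be nested, so that no storage unit is counted twice. The next lemma supplies them by progressive filling, a standard method for polymatroids [10], [11].

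**Lemma 4** (Nested Cuts). *Let $c$ be a submodular function on the subsets of some $\mathcal B'\subseteq\mathcal B$, with $c(\emptyset)=0$. Let*

$$\mathcal C=\{p\le P^{\max}:\ p(X)\le c(X)\text{ for all }X\subseteq\mathcal B'\}.$$

*Suppose that $\bar p\in\mathcal C$ and $y(\bar p)\le\sigma\le\max_{\mathcal C}y$. Then there are $x\ge0$ and sets $X_1\subseteq\dots\subseteq X_m\subseteq\mathcal B'$, with $m\ge0$, such that $\bar p+x\in\mathcal C$, $y(\bar p+x)=\sigma$, and*

$$\sum_{k=1}^m\Gamma_k(\bar p)=\sum_ge(x_g,R_g),\tag{5}$$

*where*

$$\Gamma_k(p)=\sigma-c(X_k)-\sum_{g\notin X_k}\min\{P_g^{\max},\,p_g+kR_g\}.$$

The proof is in Appendix A. Each $\Gamma_k$ is convex and continuous.

*Proof of the lower bound in Theorem 3.* Take a robust algorithm with total capacity $Q$. Let $P(1),P(2),\dots$ be its dispatches under the constant demand $D^{\min}$, and let $\bar p$ be a limit point of their running averages. The average output of each storage unit tends to zero, so $\bar p$ serves $D^{\min}$. For the same reason, some dispatch serves $D^{\max}$.

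We may therefore apply Lemma 4 with $\mathcal B'=\mathcal B$, $c(X)=D^{\max}(X)+\mathrm{cap}(X)$ and $\sigma=D^{\max}(\mathcal B)$. The vector $\bar p+x$ serves $D^{\max}$, so the right side of (5) is at least $V$.

Fix $t$. Hold the demand at $D^{\min}$ through slot $t$, and then set $D_b(t+k)=D_b^{\max}-(G_b-k\Delta_b)^+$. In slot $t+k$, the buses outside $X_k$ can import at most $\mathrm{cap}(X_k)$. Their storage must therefore deliver at least

$$\Gamma_k(P(t))-\sum_b(G_b-k\Delta_b)^+ .$$

Since the sets are nested, each unit lies outside $X_k$ for an initial run of values of $k$. Its net delivery over that run is at most its capacity. Summing over $k\le m$ gives

$$Q\ge\sum_{k=1}^m\Gamma_k(P(t))-\sum_be(G_b,\Delta_b).$$

This holds for every $t$. By convexity and continuity it also holds with $\bar p$ in place of $P(t)$, and (5) completes the proof. □

### B. Sufficient Conditions

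We first give a discrete-time version of the single-pair result of [1, Theorems 6 and 7]. It uses their flat-top/flat-bottom idea, and it is stated in a form that also tolerates losses.

**Lemma 5** (One Pair). *Let $d(t)\in[0,w]$ be a demand and let $R>0$. Suppose that an observed level $q$ changes in each slot by some amount*

$$q(t)-q(t-1)\in\big[-(d(t)-z(t))^+,\ (z(t)-d(t))^+\big].\tag{6}$$

*Starting from any $q(0)\in[0,E]$, one can choose outputs $z(t)\in[0,w]$ causally, with $|z(t+1)-z(t)|\le R$, so that $q(t)\in[0,E]$ for all $t$. This holds in each of the following cases.*

*(a) $z(t)$ is chosen after $d(t)$ is seen, $|d(t+1)-d(t)|\le\delta$, and $E=\sum_{k\ge1}(\min\{w,k\delta\}-kR)^+$.*

*(b) $z(t)$ is chosen before $d(t)$ is seen, and $E=w+e(w,R)$.*

The algorithm ramps toward a target that is linear in the storage level; see Appendix B. In case (a) we always have $E\le e(w,R)$. If $R\le\delta$, a term-by-term comparison gives $E=e(w,R)-e(w,\delta)$.

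*Proof of the remaining claims of Theorem 3.* Take an optimal solution of (3), satisfying (4) if one does. Let $f^-$ and $f^+$ be its line flows. The difference $f^+-f^-$ is a flow with supplies $x_g$ and demands $G_b$. Decompose it into paths and cycles that all follow its direction on each line, and discard the cycles. Each remaining path $\pi$ carries an amount $w_\pi>0$ from a generator $g$ to a bus $b$. A path has no lines if $g$ is located at $b$.

For each path, create a VGSP with its storage at $b$. Give it the demand

$$d_\pi(t)=w_\pi\,\frac{D_b(t)-D_b^{\min}}{G_b},$$

and operate it by Lemma 5(a) with $w=w_\pi$, $R=w_\pi R_g/x_g$ and $\delta=w_\pi\Delta_b/G_b$. Generator $g$ produces $p_g^-$ plus the outputs $z_\pi(t)$ of its paths. It stays in $[p_g^-,p_g^+]$ and obeys its ramp limit.

Route $f^-$, plus $z_\pi(t)$ along each path $\pi$. Every bus is then balanced. Since $0\le z_\pi\le w_\pi$, the flow on each line lies between its values in $f^-$ and $f^+$, so it is feasible.

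By homogeneity, path $\pi$ needs capacity at most $(w_\pi/x_g)\,e(x_g,R_g)$. Under (4), it needs only

$$\frac{w_\pi}{x_g}e(x_g,R_g)-\frac{w_\pi}{G_b}e(G_b,\Delta_b).$$

The amounts $w_\pi$ sum to $x_g$ at each generator and to $G_b$ at each bus. Summing over paths gives both claims. □

### C. Discussion & Comparison with Prior Work

For one bus and one generator, (4) is the condition $R\le\Delta$ of [1]. Theorem 3 then gives $e(G,R)-e(G,\Delta)$, which is their formula when $G/R$ and $G/\Delta$ are integers. In its exact cases, the theorem shows that their pairing idea loses nothing on a zonal network, once the pairs are formed along the paths of the right flow.

Congestion can dominate the answer. Take box uncertainty with $G=100$ at one bus, a local generator with $R=1$ and a remote one with $R=9$, both of ample range. With an unlimited line, $Q_{\rm dist}=e(10,1)+e(90,9)=450$. With a line limit of 20, it is $e(60,1)+e(40,9)=1840$.

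Earlier placement results assume known demand profiles [12], [13]. Stochastic scaling laws for regular grids appear in [14]. The closest worst-case theory is least-inventory control of flow networks [15], in which flows may change instantly. In our problem, the requirement arises from the ramp limits.

## IV. One Shared Storage Plant

Let $K$ be the set of dispatches within the generator limits that are routable for every $D$ in the box (1), with the plant taking the imbalance. A robust algorithm can only use dispatches in $K$. The set $K$ is a polytope with a polynomial-size linear description. On a DC network, it is obtained by tightening each line constraint by its worst case over the box.

In a slot with dispatch $p$, the level falls by at most $r^+(p)$ and rises by at most $r^-(p)$, where

$$r^+(p)=\frac{\big(D^{\max}(\mathcal B)-y(p)\big)^+}{\theta_{\rm disc}},\qquad r^-(p)=\theta_{\rm char}\big(y(p)-D^{\min}(\mathcal B)\big)^+ .$$

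We call these two convex functions the *residuals*.

### A. Recoverable Sets

The following notion removes the storage level from the state, at the cost of a factor of two.

**Definition 6** (Recoverable Set). A non-empty set $S\subseteq K$ is *$E$-recoverable* if, for every $p\in S$ and each sign $s\in\{+,-\}$, there is a sequence $p_0=p,p_1,p_2,\dots$ in $S$ with

$$\|p_{k+1}-p_k\|\le1\ \text{ for all }k,\qquad \sum_{k\ge0}r^s(p_k)\le E.$$

We call this sequence an *$s$-path*, and the sum its *cost*.

**Lemma 7.** *If capacity $Q$ admits a robust algorithm, then a $Q$-recoverable set exists. If an $E$-recoverable set exists, then capacity $2E$ admits a robust algorithm.*

*Proof.* For the first claim, let $S$ consist of all dispatches that the algorithm can produce. Suppose it produces $p$ in slot $t$, and let the demand be $D^{\max}$ from that slot on. Until the first dispatch with $r^+=0$, the level falls by exactly $r^+$ in each slot, so these residuals sum to at most $Q$. If such a dispatch occurs, complete the path by repeating it. The $-$-path is obtained in the same way from $D^{\min}$.

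For the second claim, start at level $E$ with any $P(1)\in S$. After slot $t$, set the mode to $+$ if the level is below $E$, and to $-$ otherwise. If $t=1$ or the mode has just changed, start a path of the new sign from $p_0=P(t)$. In all cases, let $P(t+1)$ be the next point of the current path.

If a $+$-path starts from $P(t)$, the level before slot $t$ was at least $E$. While the mode remains $+$, the level is therefore at least $E-\sum_kr^+(p_k)\ge0$. Symmetrically, it is at most $2E$ while the mode is $-$. □

### B. Radial and Zonal Networks

**Theorem 8.** *On every zonal network, $Q_{\rm sh}=(G+V_{\rm sh})/\theta_{\rm disc}$, where*

$$V_{\rm sh}=\min\Big\{\sum_ge(x_g,R_g):\ x=p^+-p^-\ge0,\ \ p^\pm\in K,\ \ y(p^-)=D^{\min}(\mathcal B),\ \ y(p^+)=D^{\max}(\mathcal B)\Big\}.$$

The proof in Appendix C combines Lemmas 4, 5 and 7, and uses one VGSP per generator. The charging efficiency plays no role, as [1, Section III-D] anticipated for a single pair.

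### C. Meshed Networks

On a meshed DC network, $K$ is no longer described by cuts. The dispatch that best follows a rise in demand may be badly placed for a fall, and the response to that fall may be badly placed for the next rise. A scenario tree records all such reversals, but its size is exponential in the horizon. We show that it suffices to record one sign per time scale.

Fix an integer $J\ge1$, and put

$$\Lambda=2J+1,\qquad n=1+\lceil\log_\Lambda(W/2)\rceil .$$

We introduce one dispatch $p_v$ for each word $v\in\{+,-\}^n$. Informally, the letter $v_k$ is the direction of the demand on time scale $\Lambda^k$. Let $v[s,k]$ be the word obtained by overwriting $v_1,\dots,v_k$ with $s$, so that $v[s,0]=v$. The *tree program* minimizes $E$ subject to the following constraints, for all $v$ and $s$:

$$p_v\in K,\qquad \|p_v-p_{v[s,k]}\|\le2\Lambda^k\quad(1\le k\le n),\tag{7}$$

$$r^s(p_{v[s,n]})=0,\tag{8}$$

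$$(\Lambda+1)\sum_{k=0}^{n-1}\Lambda^k\,r^s(p_{v[s,k]})\le E .\tag{9}$$

With auxiliary variables for the residuals, this is a linear program. It has $2^n\le4W^{1/\log_2\Lambda}$ dispatch vectors. Let $E_J$ be its optimal value.

**Theorem 9.** *On every DC network with a shared plant,*

$$Q_{\rm sh}\ \le\ 2E_J\ \le\ 2\Lambda(\Lambda+1)\big(6+n2^{1-J}\big)\,Q_{\rm sh}.$$

*In particular, the program is feasible exactly when some finite capacity suffices. An optimal solution yields a robust algorithm for capacity $2E_J$ that uses a number of arithmetic operations per slot polynomial in the size of the program.*

*Sketch of Proof.* For the left inequality, we recover from $p_v$ by overwriting its letters one at a time, starting at the finest scale. This makes the convex hull of the $p_v$ recoverable.

For the right inequality, we pick the $p_v$ from a recoverable set of an arbitrary robust algorithm, starting at the coarsest scale. With fixed search radii, each scale could cost as much as the whole capacity, and we would lose a factor of $n$. We instead stop each search at a radius where the best residual has ceased to drop quickly. This is the ball-growing idea of [16], [17]. It lets us charge all scales to the recovery paths of a single point. The full proof is in Appendix D. □

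**Corollary 10.** *Let $\Lambda_0=2\lceil\log_2\log_2W\rceil+1$ and*

$$\alpha_0(W)=16\Lambda_0(\Lambda_0+1)=O\big((\log\log W)^2\big).$$

*For every $\alpha\ge\alpha_0(W)$, a tree program with at most $4W^{6/\log_2\alpha}$ dispatch vectors returns a safe capacity of at most $\alpha Q_{\rm sh}$.*

*Proof.* Take the largest odd $\Lambda$ with $16\Lambda(\Lambda+1)\le\alpha$. Then $2^J\ge\lceil\log_2W\rceil\ge n$, so the ratio in Theorem 9 is at most $16\Lambda(\Lambda+1)$. Maximality gives $\alpha<16(\Lambda+2)(\Lambda+3)\le\Lambda^6$, which bounds the size. □

### D. Discussion & Comparison with Prior Work

The ratio in Corollary 10 does not depend on the horizon, the topology, or the numbers of generators and uncertain sources. To our knowledge, no earlier method has a guarantee of this kind against all causal policies on meshed networks. The guarantee is asymptotic: for $W$ in the hundreds, the proved ratio is also in the hundreds. The returned policy is safe regardless.

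The experiment in [1] has one plant located at the only uncertain bus. For that layout, our result transfers to their timing and rate limit with an additive error.

**Proposition 11.** *Suppose that the plant is lossless and only $b_0$ is uncertain. Let $Q_0$ be the infimum of the capacity when $P(t)$ may depend on $D(1{:}t)$ and (2) holds with rate $\Delta$. Then*

$$Q_0\le Q_{\rm sh}\le Q_0+G+e(G,\Delta).$$

*Proof.* The first inequality holds because $Q_0$ concerns a better informed operator and fewer demand sequences.

For the second, apply Lemma 5(b) to $d=D_{b_0}-D^{\min}_{b_0}$, with $w=G$ and $R=\Delta$. The sequence $D^{\min}_{b_0}+z(t)$ satisfies (1) and (2), and it is known before slot $t$. Feed it to a robust algorithm for the problem defining $Q_0$, and let an extra capacity of $G+e(G,\Delta)$ supply $d-z$. The network injections are those of the simulated algorithm. □

## V. Limits on Meshed Networks

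*1) Affine policies.* Call a policy *affine* if each $P(t)$ is an affine function of the whole history $D(1{:}t-1)$, with coefficients that may vary over time.

On zonal networks with a lossless plant, such policies are optimal. Indeed, in the proof of Theorem 8 we may replace Lemma 5(b) by the filter

$$z(t)=\frac1w\sum_{j\ge0}\min\{R,(w-jR)^+\}\,d(t-1-j),$$

where $d(t)=0$ for $t\le0$. Its weights are nonincreasing and sum to one, so $z$ stays in $[0,w]$ and ramps by at most $R$. Its cumulative shortfall is $\frac1w\sum_{k\ge0}(w-kR)^+d(t-k)$, which lies in $[0,\,w+e(w,R)]$.

This optimality fails on very small meshed networks.

**Theorem 12.** *For every integer $W\ge4$, there is a four-bus DC network with three generators, one uncertain bus and a lossless shared plant such that $Q_{\rm sh}\le6$, while every robust affine policy needs capacity greater than $W/2$.*

The reason is that a constraint which binds in both extreme steady states must, under an affine policy, eventually be nearly binding in every scenario. In our example this ties a fast generator to a slow one. See Appendix E.

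*2) Computational hardness.* An *$\alpha$-approximation* returns a number in $[Q_{\rm sh},\alpha Q_{\rm sh}]$. Input data are written in binary.

**Theorem 13.** *Consider DC networks with a lossless shared plant at the only uncertain bus.*

*(a) For every constant $\alpha$, computing an $\alpha$-approximation is NP-hard.*

*(b) Under ETH, there is $c>0$ such that no algorithm, given an instance and any $\alpha\ge\alpha_0(W)$, computes an $\alpha$-approximation in time $W^{c/\log_2\alpha}$ times a polynomial in the input length.*

Corollary 10 achieves this running time with a larger constant $c$. The reduction, given in Appendix F, lets the demand write one bit into the generator state at each time scale. It uses exponentially large $W$, so it does not exclude a constant ratio in time polynomial in $W$.

## VI. Conclusion

Under stationary box uncertainty, two static dispatches determine the storage requirement of a radial or zonal network, both for freely sited lossless storage and for one shared plant. On meshed networks with one shared plant, a tree with one level per time scale approximates the requirement within $O((\log\log W)^2)$, whereas affine policies can lose a factor of order $W$.

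We have not settled whether a constant ratio is possible in time polynomial in $W$. Our optimality guarantees also do not cover several plants at prescribed buses or time-varying bounds. For rate-limited sources that violate (4), we have only the two-sided bound of Theorem 3.

## Appendix A: Proof of Lemma 4

Call $X\subseteq\mathcal B'$ *tight* at $p\in\mathcal C$ if $p(X)=c(X)$. By submodularity, a union of tight sets is tight. Hence there is a largest tight set.

Starting from $\bar p$, raise every generator continuously at rate $R_g$. Freeze a generator once it reaches $P_g^{\max}$ or its bus belongs to a tight set. The resulting vector $p(\tau)$ stays in $\mathcal C$. A tight set stays tight, because all its generators are frozen. So the largest tight set $X(\tau)$ grows with $\tau$.

When all generators are frozen,

$$y(p(\tau))=c(X(\tau))+\sum_{g\notin X(\tau)}P_g^{\max}\ \ge\ \max_{\mathcal C}y\ \ge\ \sigma .$$

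Thus there is a first time $\tau^*$ with $y(p(\tau^*))=\sigma$. Put $x=p(\tau^*)-\bar p$, $m=\lfloor\tau^*\rfloor$ and $X_k=X(k)$.

Let $k\le m$. A generator outside $X_k$ has $p_g(k)=\min\{P_g^{\max},\bar p_g+kR_g\}$, so $\Gamma_k(\bar p)=\sigma-y(p(k))$. Every generator has $p_g(k)=\bar p_g+\min\{x_g,kR_g\}$, so

$$\Gamma_k(\bar p)=\sum_g(x_g-kR_g)^+ .$$

For $k>m$ the right side is zero, because $x_g\le\tau^*R_g$. Summing over $k$ gives (5). □

## Appendix B: Proof of Lemma 5

When $z(t)$ is chosen, we know bounds $L_t(i)\le d(t+i)\le U_t(i)$ for all $i\ge0$.

- In case (a), take $U_t(i)=\min\{w,d(t)+i\delta\}$, $L_t(i)=(d(t)-i\delta)^+$ and $\omega(k)=\min\{w,k\delta\}$.
- In case (b), take $U_t\equiv w$, $L_t\equiv0$ and $\omega\equiv w$.

In both cases $U_{t+1}(i)\le U_t(i+1)$ and $L_{t+1}(i)\ge L_t(i+1)$. Moreover,

$$U_t(j)-L_t(i)\le\omega(i+j),\qquad E=\sum_{k\ge0}(\omega(k)-kR)^+ .\tag{10}$$

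Define the convex functions

$$N_t^+(z)=\sum_{j\ge0}(U_t(j)-z-jR)^+,\qquad N_t^-(z)=\sum_{i\ge0}(z-iR-L_t(i))^+ .$$

The first is nonincreasing in $z$ and the second is nondecreasing. We maintain the invariant

$$N_t^+(z(t))\le q(t-1),\qquad N_t^-(z(t))\le E-q(t-1).\tag{11}$$

*A target that satisfies (11).* Let

$$z^{\rm hi}=\max_j\,(U_t(j)-jR),\qquad z^{\rm lo}=\min_i\,(L_t(i)+iR).$$

Both lie in $[0,w]$, and $N_t^+(z^{\rm hi})=N_t^-(z^{\rm lo})=0$. If $j$ attains the maximum, then (10) gives

$$N_t^-(z^{\rm hi})\le\sum_{i\ge0}\big(\omega(i+j)-(i+j)R\big)^+\le E .$$

Symmetrically, $N_t^+(z^{\rm lo})\le E$. Write $q(t-1)=\lambda E$ with $\lambda\in[0,1]$. By convexity, the target $z_t^*=\lambda z^{\rm lo}+(1-\lambda)z^{\rm hi}$ satisfies both inequalities in (11).

*The algorithm.* Set $z(1)=z_1^*$. Let $z(t+1)$ be the point of $[z(t)-R,\,z(t)+R]$ closest to $z_{t+1}^*$. It lies between $z(t)$ and $z_{t+1}^*$, and hence in $[0,w]$.

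Suppose that (11) holds at time $t$. By (6),

$$q(t)\ \ge\ N_t^+(z(t))-(U_t(0)-z(t))^+\ \ge\ N_{t+1}^+(z(t)+R)\ \ge\ 0 .$$

Symmetrically, $E-q(t)\ge N_{t+1}^-(z(t)-R)\ge0$. So $q(t)\in[0,E]$, and $z_{t+1}^*$ is well defined.

Now $z(t+1)\ge\min\{z_{t+1}^*,\,z(t)+R\}$, and both entries of this minimum satisfy $N^+_{t+1}\le q(t)$. Hence the first inequality of (11) holds at time $t+1$. The second follows symmetrically. □

## Appendix C: Proof of Theorem 8

By Gale's theorem, $K$ consists of the dispatches within the generator limits that satisfy

$$D^{\max}(X)-\mathrm{cap}(X)\le p(X)\le D^{\min}(X)+\mathrm{cap}(X)\quad\text{for all }X\subseteq\mathcal B\setminus\{b_0\}.\tag{12}$$

Equivalently, $p$ must be routable for the two demands $D^{\min}$ and $D^{\max}$. Two flow vectors therefore describe $K$, and $V_{\rm sh}$ is computable in polynomial time.

*Necessity.* Suppose that capacity $Q$ admits a robust algorithm, and let $S$ be a $Q$-recoverable set from Lemma 7. Along a $-$-path, $r^-$ tends to zero. So the closure of $S$ contains a point $\bar p$ with $y(\bar p)\le D^{\min}(\mathcal B)$. Similarly, $K$ contains a point with $y\ge\sigma:=D^{\max}(\mathcal B)$.

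Apply Lemma 4 with $\mathcal B'=\mathcal B\setminus\{b_0\}$ and $c(X)=D^{\min}(X)+\mathrm{cap}(X)$. The vector $p^+=\bar p+x$ lies in $K$, because raising outputs preserves the lower bounds in (12).

On a $+$-path from $p\in S$, the ramp limits and (12) give $\sigma-y(p_k)\ge\Gamma_k(p)$ for $1\le k\le m$. Therefore

$$\theta_{\rm disc}Q\ \ge\ \sigma-y(p)+\sum_{k=1}^m\Gamma_k(p).$$

Letting $p\to\bar p$ and using (5), we get $\theta_{\rm disc}Q\ge G+\sum_ge(x_g,R_g)$. Choose $p^-$ on the segment from $\bar p$ to $p^+$ with $y(p^-)=D^{\min}(\mathcal B)$. Then $0\le p^+-p^-\le x$, so $\theta_{\rm disc}Q\ge G+V_{\rm sh}$.

*Sufficiency.* Take an optimal pair $p^\pm$, so that $\sum_gx_g=G$. Give each generator with $x_g>0$ the demand

$$d_g(t)=\frac{x_g}{G}\sum_b\big(D_b(t)-D_b^{\min}\big).$$

Operate it by Lemma 5(b), with $w=x_g$, $R=R_g$ and a virtual level $q_g$. Set $P_g(t)=p_g^-+z_g(t)$, with $z_g=0$ if $x_g=0$. Since $p^-\le P(t)\le p^+$, (12) shows that $P(t)\in K$.

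We keep $\sum_gq_g$ equal to $\theta_{\rm disc}$ times the physical level. The plant delivers $\Phi=\sum_g(d_g-z_g)$. The sum must therefore change by $-\Phi$ if $\Phi\ge0$, and by $\theta_{\rm disc}\theta_{\rm char}|\Phi|$ otherwise. In both cases the change lies in

$$\Big[-\sum_g(d_g-z_g)^+,\ \sum_g(z_g-d_g)^+\Big].$$

It can thus be divided among the $q_g$ in accordance with (6). The virtual capacities sum to $G+V_{\rm sh}$, as required. □

## Appendix D: Proof of Theorem 9

### A. Every feasible solution is safe

Take a feasible solution of (7)–(9), and let $S\subseteq K$ be the convex hull of the $p_v$. Fix $v$ and $s$. For $k=1,\dots,n$, move from $p_{v[s,k-1]}$ to $p_{v[s,k]}$ along a straight line in $T_k=2\Lambda^k$ equal steps. Then stay at $p_{v[s,n]}$. Each step has norm at most one, by (7) applied to the word $v[s,k-1]$.

Write $r_k=r^s(p_{v[s,k]})$. By convexity, the $k$th segment without its last point costs at most

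$$\tfrac12(T_k+1)\,r_{k-1}+\tfrac12(T_k-1)\,r_k .$$

The total coefficient of $r_0$ is $\Lambda+\frac12$. That of $r_k$ is $(\Lambda+1)\Lambda^k$ for $1\le k<n$, and $r_n=0$ by (8). By (9), the path costs at most $E$.

For a point $\sum_v\lambda_vp_v\in S$, take the same convex combination of these paths. It stays in $S$, obeys the ramp limits and costs at most $E$. So $S$ is $E$-recoverable, and Lemma 7 gives a robust algorithm for capacity $2E$.

Every point of these paths is an explicit convex combination of the $p_v$. The algorithm only has to store and update the $2^n$ weights, which gives the claim about operations per slot.

### B. A good solution exists

Suppose that capacity $Q$ admits a robust algorithm. Let $S$ be a $Q$-recoverable set, and let $\bar S\subseteq K$ be its closure, which is compact. For $p\in\bar S$ and $\rho\ge0$, define

$$h^s(p,\rho)=\min\{r^s(p'):\ p'\in\bar S,\ \|p'-p\|\le\rho\},\qquad h=h^++h^- .$$

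These functions are nonincreasing in $\rho$. By compactness, they are lower semicontinuous in $p$. The $i$th point of a path lies within distance $i$ of its start, so for $p\in S$,

$$\sum_{i\ge0}h(p,i)\le2Q .\tag{13}$$

Fatou's lemma extends (13) to all $p\in\bar S$. It follows that $h(p,i)\le2Q/(i+1)$ for every integer $i\ge0$. Also, $h(p,\rho)$ is constant for $\rho\ge W$, so (13) forces it to vanish there.

*Construction.* We build a binary tree of points of $\bar S$. The root is any point and has height $n$. The leaves have height $0$.

Consider a node $a$ of height $k\ge1$. Put $\rho=\Lambda^{k-1}$ and $H(j)=h(a,2j\rho)$. There is some $j\in\{1,\dots,J\}$ with

$$H(j)\le2H(j+1)+2^{1-J}Q/\rho .\tag{14}$$

Indeed, if no $j<J$ qualifies, then $H(J)\le2^{1-J}H(1)\le2^{1-J}Q/\rho$, so $j=J$ does. Fix such a $j$. For each sign $s$, let the $s$-child of $a$ minimize $r^s$ among the points of $\bar S$ within distance $2j\rho$ of $a$.

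Let $p_v$ be the leaf reached by taking the $v_k$-child at each height $k$. The construction has two properties.

- (P1) Every leaf below a node of height $k$ is within distance $\sum_{i=1}^k2J\Lambda^{i-1}=\Lambda^k-1$ of that node.
- (P2) Passing to an $s$-child does not increase $r^s$, since the parent is a candidate in the minimization.

*Constraints (7) and (8).* The leaves $p_v$ and $p_{v[s,k]}$ share their ancestor of height $k$, so (P1) gives (7). At the root we have $2\rho\ge W$, so its $s$-child has $r^s=0$. Then (P2) gives (8).

*Constraint (9).* Fix $v$, $s$ and $k\ge1$. Let $a$ be the ancestor of $p_v$ at height $k$, with $\rho$, $H$ and $j$ as above. The leaf $p_{v[s,k]}$ is reached from $a$ through $s$-children only. By (P2),

$$r^s(p_{v[s,k]})\le H(j).$$

By (P1), $p_v$ is within distance $\rho$ of a child of $a$, and hence within $(2j+1)\rho$ of $a$. The ball of radius $\rho$ about $p_v$ is thus contained in the ball of radius $2(j+1)\rho$ about $a$. Therefore $H(j+1)\le h(p_v,\rho)$, and (14) gives

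$$r^s(p_{v[s,k]})\le2h(p_v,\Lambda^{k-1})+2^{1-J}Q/\Lambda^{k-1}.\tag{15}$$

For every $k$, the right side refers to the same point $p_v$, so we can sum using (13).

The intervals $(\Lambda^{k-2},\Lambda^{k-1}]$, $k\ge1$, are disjoint. The $k$th contains at least $\frac23\Lambda^{k-1}$ positive integers. By monotonicity,

$$\sum_{k\ge1}\Lambda^{k-1}h(p_v,\Lambda^{k-1})\le\tfrac32\sum_{i\ge1}h(p_v,i).$$

Combining this with (15), (13) and $r^s(p_v)\le h(p_v,0)$, we obtain

$$\begin{aligned}\sum_{k=0}^{n-1}\Lambda^kr^s(p_{v[s,k]})&\le h(p_v,0)+3\Lambda\sum_{i\ge1}h(p_v,i)+n\Lambda2^{1-J}Q\\&\le\Lambda\big(6+n2^{1-J}\big)Q .\end{aligned}$$

Hence $E_J\le\Lambda(\Lambda+1)(6+n2^{1-J})Q$. Letting $Q$ decrease to $Q_{\rm sh}$ completes the proof. □

## Appendix E: Proof of Theorem 12

Here and in Appendix F, some generators have negative lower limits. Adding a constant load at their buses would make all outputs nonnegative.

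*The network.* Let $\varepsilon=1/W$. The buses are $0,1,2,3$. Bus 0 holds the plant and an uncertain demand $d(t)\in[0,G]$, where $G=1+2\varepsilon$. Line 0–2 has susceptance 1. Lines 0–1, 0–3, 1–3 and 2–3 have susceptance $\varepsilon$. The three lines at bus 3 have limit $\varepsilon$, and the other limits never bind.

| Generator bus | Output range | Ramp limit |
|---|---|---|
| 1 | $[0,\varepsilon]$ | $\varepsilon^2$ |
| 2 | $[0,1]$ | $1$ |
| 3 | $[-1,1]$ | $2$ |

Add constant net-demands, summing to zero, that by themselves produce the angles $(0,-2,-2,-1)$. Write the actual angles as $(0,\,a_1-2,\,a_2-2,\,u_3-1)$. The line limits then read

$$0\le u_3\le2,\qquad 0\le a_i-u_3\le2\quad(i=1,2).$$

Write $P_1=\varepsilon u_1$ and $P_2=u_2$. Balance at buses 1, 2 and 3 gives

$$u_1-u_3=2(a_1-u_3),\qquad u_2-u_3=(1+\varepsilon)(a_2-u_3),\qquad P_3=\varepsilon(3u_3-a_1-a_2).$$

Thus $u=(u_1,u_2,u_3)$ is an invertible linear function of the dispatch. In these coordinates,

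$$K=\{u:\ 0\le u_3\le\min\{u_1,u_2\},\ \ u_1,u_2\le1\},$$

since $|P_3|\le2\varepsilon$ on this set. The only effective ramp constraint is that $u_1$ moves by at most $\varepsilon$ per slot. The total output is

$$y=\varepsilon a_1+a_2+\varepsilon u_3=\frac\varepsilon2\,u_1+\frac{u_2}{1+\varepsilon}+\Big(\frac{3\varepsilon}2+\frac{\varepsilon}{1+\varepsilon}\Big)u_3 .$$

The three coefficients are positive and sum to $G$. Those of $u_1$ and $u_3$ sum to at most $3\varepsilon$.

*Upper bound.* From any point of $K$, raise $u_1$ to 1 at full speed, with $u_2=1$ and $u_3=u_1$ from the first step on. This $+$-path costs at most

$$G+3\varepsilon\sum_{k\ge1}(1-k\varepsilon)^+\le3 .$$

Lowering $u_1$ to 0 with $u_2=u_3=0$ gives a $-$-path with the same bound. So $K$ is 3-recoverable, and Lemma 7 gives $Q_{\rm sh}\le6$.

*Lower bound.* Take a robust affine policy with finite capacity $Q$. Let $u[d](t)$ be its dispatch under the sequence $d$. Under $d\equiv0$ we have $\sum_ty(t)\le Q$, so $u[0](t)\to(0,0,0)$. Likewise, $u[G](t)\to(1,1,1)$. Since the policy is affine,

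$$u[d](t)+u[G-d](t)=u[0](t)+u[G](t).$$

The linear functions $u_1-u_3$ and $u_2-u_3$ are nonnegative on $K$, and their values on the right side tend to zero. Hence both tend to zero at $u[d](t)$, uniformly in $d$. It follows that $y-Gu_1\to0$ uniformly in $d$.

Now let the demand be 0 before slot $t$ and $G$ from slot $t$ on. Then $u_1(t+k)\le k\varepsilon+o(1)$ as $t\to\infty$. The plant must cover the shortfall in slots $t,\dots,t+W-1$. Letting $t\to\infty$ gives

$$Q\ge G\sum_{k=0}^{W-1}(1-k\varepsilon)=\frac{G(W+1)}2>\frac W2 .\qquad\square$$

## Appendix F: Proof of Theorem 13

We reduce from MAX-CUT. The input is a simple graph with $N$ vertices and $m\ge1$ edges, and an integer $0\le\kappa\le m$. The question is whether some cut has more than $\kappa$ edges. This problem is NP-hard. Under ETH it has no $O(2^{c'N})$-time algorithm for some $c'>0$, by the sparsification lemma [18] and the standard linear-size reduction through not-all-equal 3-SAT.

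Let $F(u)=\sum_{\{i,j\}}|u_i-u_j|$, summed over the edges. Let $M\ge2$ be an integer, to be fixed below.

*The network.* Unless stated otherwise, susceptances are 1 and line limits never bind. A *flexible* generator has range $[-(2m+6),\,2m+6]$ and can cross this range in one slot.

- Bus 0 has angle zero. It holds the plant and a demand in $[0,\sum_{i=1}^NM^{-i}]$.
- For each vertex $i$, a bus $U_i$ holds a generator with range $[0,M^{-i}]$ and ramp limit $M^{-2i}$. It is joined to bus 0 with susceptance $M^{-i}$. It is also joined, by a line of limit 0, to a bus $U_i'$ with a flexible generator.
- For each edge $f=\{i,j\}$, two buses $A_f$ and $C_f$ hold flexible generators. Each is joined to $U_i'$ and $U_j'$ by lines of limit 1.
- A bus $A$ with constant injection $m-\kappa/2$ is joined to every $A_f$. A bus $C$ with constant load $m-\kappa/2$ is joined to every $C_f$. A line of limit 0 joins $A$ and $C$.

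A line of limit 0 carries no power and forces equal angles. So $U_i$ and $U_i'$ share an angle $u_i\in[0,1]$, and the generator at $U_i$ produces $M^{-i}u_i$. Thus $u_i$ moves by at most $M^{-i}$ per slot.

For $f=\{i,j\}$, the angles $\vartheta_{A_f}$ and $\vartheta_{C_f}$ range over the interval $[\max\{u_i,u_j\}-1,\ \min\{u_i,u_j\}+1]$, which has length $2-|u_i-u_j|$. The balance equations at $A$ and $C$ can be met with a common angle exactly when

$$\sum_f(\vartheta_{C_f}-\vartheta_{A_f})=2m-\kappa .$$

This is possible if and only if $F(u)\le\kappa$. All angles then lie in $[-1,2]$, so the flexible generators can supply the required injections.

Consequently, $K$ projects onto $\{u\in[0,1]^N:F(u)\le\kappa\}$. The constant demands cancel, so $y=\sum_iM^{-i}u_i$ and

$$r^+=\sum_iM^{-i}(1-u_i),\qquad r^-=\sum_iM^{-i}u_i .$$

*If no cut exceeds $\kappa$.* By convexity, $F\le\kappa$ on the whole cube. Moving every $u_i$ to 1, or every $u_i$ to 0, at full speed costs at most $\sum_iM^{-i}(M^i+1)/2\le N$. Lemma 7 gives $Q_{\rm sh}\le2N$.

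*If some $\chi\in\{0,1\}^N$ has $F(\chi)\ge\kappa+1$.* Put $\delta=1/(5m)$. Suppose that some set $S$ is $Q$-recoverable with $Q\le M\delta^2/2$. Start anywhere in $S$, and run phases $i=N,N-1,\dots,1$. In phase $i$, follow a $+$-path if $\chi_i=1$ and a $-$-path otherwise. Stop as soon as $|u_i-\chi_i|\le\delta$.

Each point before the stop has residual greater than $\delta M^{-i}$, so phase $i$ takes at most $QM^i/\delta$ steps. All later phases together take at most $2QM^{i-1}/\delta$ steps. During them, $u_i$ moves by at most $2Q/(M\delta)\le\delta$.

The final point therefore has $|u_i-\chi_i|\le2\delta$ for all $i$. Then $F(u)\ge\kappa+1-4m\delta>\kappa$, which contradicts $S\subseteq K$. By Lemma 7, $Q_{\rm sh}\ge M/(50m^2)$.

*Choice of $M$.* For an integer $\alpha$, take $M=101\,\alpha m^2N$. Then $M/(50m^2)>2\alpha N$, so an $\alpha$-approximation distinguishes the two cases. The instance has length polynomial in $N$ and $\log\alpha$. This proves (a).

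For (b), take $\alpha=N$. For large $N$ we have $M\le N^7$ and $W=M^N$. Hence $\alpha\ge\alpha_0(W)$ and $W^{1/\log_2\alpha}\le2^{7N}$. An algorithm as in (b) would solve MAX-CUT in time $2^{7cN}\mathrm{poly}(N)$, which contradicts ETH when $7c<c'$. □
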